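# Strong Stability without Constraint Qualifications: Minimizers over Closed Sets and M-stationary Points of Disjunctive Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study strong stability in the sense of Kojima for programs with $C^2$ data and a constraint $G(x)\in K$, where $K\subset\mathbb R^m$ is closed. Neither convexity nor a constraint qualification is assumed. For an arbitrary closed set $K$, an M-stationary point is a strongly stable local minimizer if and only if the basic constraint qualification holds and every multiplier satisfies one second order condition. When $K$ is a finite union of convex polyhedra, we characterize all strongly stable M-stationary points, minimizers or not, by finitely many conditions on first and second derivatives. The characterization rests on a reduced program. A strongly stable point is a strict local minimizer of this program, or else the reduced constraint is convex and nondegenerate.

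**Keywords** Disjunctive programs · M-stationarity · Strong stability · Algebraic characterization · Nonunique multipliers

**Mathematics Subject Classification** 90C31 · 90C33 · 49J53 · 49K40

## 1 Introduction

The subject of this paper is the program

$$P=(f,G):\qquad \min f(x)\quad\text{s.t.}\quad G(x)\in K, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb R^m$ are of class $C^2$ and $K\subset\mathbb R^m$ is a fixed closed set. If $K$ is a finite union of convex polyhedra, then (1.1) is called a *disjunctive program*. This class contains programs with complementarity constraints (MPCC) and programs with vanishing, switching or cardinality constraints [15]. Rank constraints and conic complementarity constraints lead to sets $K$ which are neither convex nor polyhedral.

Kojima [12] calls a stationary point strongly stable if every $C^2$-small perturbation of the data has exactly one stationary point nearby, and this point tends to the given one as the perturbation vanishes. For standard nonlinear programs the theory is complete, and it has three parts. The Mangasarian–Fromovitz constraint qualification is necessary [8]. Under linear independence, strong stability amounts to a condition on signs of determinants. Without linear independence, it amounts to a strong second order condition for all multipliers, so that only minimizers can be strongly stable [12].

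Our starting point is the work of Günzel, Hernández Escobar and Rückmann [6], who obtained the second part for M-stationary points of MPCC. They showed under MPCC-LICQ that a strongly stable point behaves like a stationary point of a relaxed program whose constraint set is convex. This raises two questions. Is the appearance of convexity a general law? And what remains of the other two parts when $K$ is not convex?

We prove two results, neither of which assumes a constraint qualification.

- For an **arbitrary closed set** $K$, Theorem 4.1 characterizes the strongly stable local minimizers. In particular, the basic constraint qualification necessarily holds at such a point.
- For an **arbitrary disjunctive program**, Theorem 5.2 characterizes all strongly stable M-stationary points. Convexity is forced whenever the point fails to minimize a certain reduced program. Kojima's alternative therefore survives for the reduced program, although it is false for the original one (Example 5.2).

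The earlier algebraic characterizations for nonconvex $K$ that we know treat one class of constraints at a time. Under linear independence they are available for C-stationary points of MPCC [10], for switching constraints [19] and for cardinality constraints [13], each with its own stationarity concept. C-stationary points under a condition of Mangasarian–Fromovitz type are treated in [9]. The relation between strong stability and constraint qualifications is studied for a general class of cone-valued mappings in [7].

For convex $K$ we refer to [2, 4, 14, 16, 17], and for the Aubin property and isolated calmness of M-stationary points to [3]. The link between stability and uniform quadratic growth, which we use in Section 4, is familiar from [2, Section 5.1] and [5].

Section 2 fixes the notation. Section 3 defines strong stability, provides two perturbation lemmas and recalls the convex polyhedral case. Sections 4 and 5 contain the two main results, and Section 6 closes with some remarks.

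## 2 Basic Notations

We write $B(x,\delta)$ for a closed Euclidean ball. The symbols $\operatorname{cl}X$, $\operatorname{ri}X$, $X^\circ$ and $X^\perp$ denote closure, relative interior, polar cone and orthogonal complement. The lineality space of a convex cone $C$ is $\operatorname{lin}C$. For a symmetric matrix $H$ and a subspace $Z$, let $H|Z$ be the restricted quadratic form. If $Z=\{0\}$, it counts as positive definite with positive determinant.

Let $T_K(y)$ be the tangent cone and $\widehat N_K(y)=T_K(y)^\circ$ the regular normal cone at $y\in K$. The limiting normal cone is defined by $\operatorname{gph}N_K=\operatorname{cl}\operatorname{gph}\widehat N_K$. For a ball $V$, the seminorm $\|P\|^V$ is the largest modulus on $V$ of the components of $(f,G)$ and of their partial derivatives up to order two.

Put $L(x,\lambda)=f(x)+\langle\lambda,G(x)\rangle$. A feasible point $x$ is *M-stationary*, or briefly *stationary*, if there is a *multiplier* $\lambda$ with

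$$\nabla_xL(x,\lambda)=0,\qquad \lambda\in N_K(G(x)).$$

The set of these points is $\Sigma(P)$. The *basic constraint qualification* (BCQ) holds at $x$ if

$$N_K(G(x))\cap\ker DG(x)^T=\{0\}.$$

A feasible point which is stationary or violates BCQ is a *Fritz John point*. Every local minimizer is a Fritz John point [18, Theorems 6.12 and 6.14].

**Remark 2.1** Let $x_k\to x$, let $x_k$ be a Fritz John point for $P_k$, and let the values and first derivatives of $P_k$ at $x_k$ converge to those of $P$ at $x$. Since $\operatorname{gph}N_K$ is closed, normalizing the multipliers shows that $x$ is a Fritz John point for $P$. If BCQ holds at $x$, then it holds at $x_k$ for large $k$. In this case any multipliers at the points $x_k$ are bounded, and their cluster points are multipliers at $x$.

Throughout, $\bar P=(\bar f,\bar G)$ is a fixed program with Lagrange function $\bar L$. After translations, the point under consideration is $0\in\Sigma(\bar P)$, with $\bar f(0)=0$ and $\bar G(0)=0$. We abbreviate

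$$c=\nabla\bar f(0),\quad A=D\bar G(0),\quad H(\lambda)=\nabla^2_{xx}\bar L(0,\lambda),\quad \Lambda=\{\lambda\in N_K(0):c+A^T\lambda=0\}.$$

## 3 Strong Stability and the Convex Polyhedral Case

**Definition 3.1** ([6, 12]) The point $0\in\Sigma(\bar P)$ is *strongly stable* if there is a ball $V=B(0,\bar\delta)$ with the following property. For each $\delta\in(0,\bar\delta]$ there is $\varepsilon>0$ such that every $P$ with $\|P-\bar P\|^V\le\varepsilon$ has exactly one stationary point in $V$, and this point lies in $B(0,\delta)$.

A $C^2$ function on a ball extends to $\mathbb R^n$ with control of its $C^2$ norm. Hence $\bar\delta$ can be decreased at will, and strong stability is a local property.

**Lemma 3.1** *Let $0$ be strongly stable. There is an open $\|\cdot\|^V$-neighborhood $\mathcal W$ of $\bar P$ such that each $P\in\mathcal W$ has exactly one Fritz John point $x(P)$ in $V$. This point is stationary and depends continuously on $P$.*

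*Proof* Choose $\mathcal W$ so that each $P\in\mathcal W$ has exactly one stationary point $x(P)$ in $V$. Suppose that $z\in V\setminus\{x(P)\}$ is feasible and that $DG(z)^T\mu=0$ for a unit vector $\mu\in N_K(G(z))$. Take a smooth function $\chi$ which equals $1$ near $z$ and $0$ near $x(P)$, and replace $G$ by $G-t\chi\cdot(f-f(z))\mu$. For small $t>0$ the new program belongs to $\mathcal W$. The point $x(P)$ is still stationary, and $z$ is now stationary with multiplier $\mu/t$, a contradiction. Continuity follows from uniqueness, the compactness of $V$ and Remark 2.1. □

The next lemma produces perturbations with two stationary points. For related arguments in nonlinear programming see [11].

**Lemma 3.2** *Let $\bar\lambda\in\Lambda$, $H=H(\bar\lambda)$, $|d|=1$ and $t_k\downarrow0$. Let $(y_k,\lambda_k)$ and $(y_k',\lambda_k')$ belong to $\operatorname{gph}N_K$ and converge to $(0,\bar\lambda)$. Put*

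$$w_k=(y_k'-y_k)/t_k,\qquad \eta_k=(\lambda_k'-\lambda_k)/t_k.$$

*Assume that $w_k\to Ad$ and that one of the following holds.*

*(a) $\eta_k\to\eta$ and $Hd+A^T\eta=0$.*

*(b) $|\eta_k|\to\infty$, $A^T\eta_k=0$ and $\langle\eta_k,w_k\rangle\to-d^THd$.*

*Then $0$ is not strongly stable.*

*Proof* The vectors $e_k=w_k-\bar G(t_kd)/t_k$ tend to zero. We first find matrices $E_k\to0$ with

$$E_kd=e_k,\qquad Hd+(A+E_k)^T\eta_k\to0.$$

In case (a), take $E_k=e_kd^T$. In case (b), we have $\langle\eta_k,\bar G(t_kd)\rangle/t_k=O(t_k|\eta_k|)\to0$, so $\langle\eta_k,e_k\rangle\to-d^THd$. Take $E_k=e_kd^T-\eta_kh^T/|\eta_k|^2$ with $h=Hd-(d^THd)d$.

Now put $a_k=c+(A+E_k)^T\lambda_k$, which tends to zero, and

$$G_k(x)=\bar G(x)+y_k+E_kx,\qquad f_k(x)=\bar f(x)-\langle a_k,x\rangle-\tfrac12x^TQ_kx,$$

with symmetric $Q_k$ to be chosen. Then $G_k(0)=y_k$ and $G_k(t_kd)=y_k'$, and $0$ is stationary with multiplier $\lambda_k$. Moreover,

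$$\nabla_xL_k(t_kd,\lambda_k')=t_k(r_k-Q_kd),\qquad r_k=Hd+(A+E_k)^T\eta_k+o(1)\to0.$$

The choice $Q_k=r_kd^T+dr_k^T-\langle r_k,d\rangle dd^T$ makes $t_kd$ stationary as well, and $(f_k,G_k)\to\bar P$. □

Let $C\subset\mathbb R^m$ be a convex polyhedral cone, and let $\bar\lambda\in C^\perp$ satisfy $c+A^T\bar\lambda=0$. We call $(C,\bar\lambda)$ *regular* if

- $A\mathbb R^n+\operatorname{lin}C=\mathbb R^m$, and
- $\operatorname{sign}\det\big(H(\bar\lambda)|A^{-1}(\operatorname{span}F)\big)$ is nonzero and the same for all faces $F$ of $C$.

We also define the linear map

$$\Phi(\xi,u,\eta)=\big(H(\bar\lambda)\xi+A^T\eta,\;u-A\xi\big).$$

**Proposition 3.1** (Robinson [16, 17]) *Let $(C,\bar\lambda)$ be regular.*

*(1) $\Phi$ maps $\mathbb R^n\times\operatorname{gph}N_C$ bijectively onto $\mathbb R^n\times\mathbb R^m$.*

*(2) If $K$ is replaced by $C$, then $0$ is strongly stable, and the multipliers of the perturbed stationary points tend to $\bar\lambda$.*

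To match this with the cited results, write stationarity as the variational inequality over $\mathbb R^n\times C\times\mathbb R^m$ for the map $(x,y,\lambda)\mapsto(\nabla_xL(x,\lambda),-\lambda,y-G(x))$. On the span of each face, the determinant of its Jacobian has the sign displayed above. The homeomorphism theorem for coherently oriented normal maps [17] gives (1) and strong regularity. The implicit function theorem of [16] then gives (2) by Remark 2.1, since $A^T$ is injective on $(\operatorname{lin}C)^\perp$.

## 4 Strong Stability for Local Minimizers

In this section $K$ is an arbitrary closed set. For $\lambda\in N_K(0)$ and $w\in\mathbb R^m$, let $\omega(\lambda,w)$ be the infimum of

$$\liminf_{k\to\infty}\frac{-2\langle\lambda_k,w_k\rangle}{t_k}$$

over all sequences with

$$t_k\downarrow0,\qquad \operatorname{gph}N_K\ni(y_k,\lambda_k)\to(0,\lambda),\qquad w_k\to w,\qquad y_k+t_kw_k\in K. \tag{4.1}$$

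If there is no such sequence, then $\omega(\lambda,w)=+\infty$. This is the strict second subderivative of the indicator function of $K$, cf. [1]. It depends only on $K$ and is positively homogeneous of degree two in $w$.

**Theorem 4.1** *Let $K$ be closed and $0\in\Sigma(\bar P)$. The following are equivalent.*

*(i) The point $0$ is a local minimizer and is strongly stable.*

*(ii) BCQ holds at $0$, and*

$$d^TH(\lambda)d+\omega(\lambda,Ad)>0\qquad\text{for all }\lambda\in\Lambda,\ d\ne0. \tag{4.2}$$

*Proof* (i) ⇒ (ii). *Step 1: Perturbed stationary points are minimizers.* By Lemma 3.1 there is a ball $U\subset V$ centered at $0$ in which $0$ is the only minimizer of $\bar P$. As $P\to\bar P$, the feasible points $x(P)$ tend to $0$. By compactness, the minimizers of $P$ in $U$ also tend to $0$. They are then interior to $U$, hence Fritz John points. After shrinking $\mathcal W$, we have

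$$x(P)\in\operatorname{int}U\ \text{ is the only minimizer of $P$ in $U$, for each }P\in\mathcal W. \tag{4.3}$$

*Step 2: BCQ holds.* Suppose that $A^T\bar\mu=0$ for a unit vector $\bar\mu\in N_K(0)$. Choose $y\in K$ near $0$ and a unit vector $\mu\in\widehat N_K(y)$ near $\bar\mu$, and put

$$G(x)=\bar G(x)+y-\mu\mu^TAx. \tag{4.4}$$

Then $(\bar f,G)\in\mathcal W$ and $DG(0)^T\mu=0$, so $x(\bar f,G)=0$. On a small interval $[0,t_1]$ define the continuous functions

$$x_t=x(\bar f,G+t\mu),\qquad v(t)=\bar f(x_t).$$

Since $\mu$ is a regular normal,

$$t+O(|x_t|^2)=\langle\mu,G(x_t)+t\mu-y\rangle\le o(|x_t|+t).$$

Hence $x_t\neq0$ for small $t>0$, and $t=o(|x_t|)$.

Choose $\alpha>0$ so small that $\alpha v(t_1)<t_1$ and $P'=(\bar f,G+\alpha\bar f\mu)\in\mathcal W$. We claim that

$$\alpha v(t)\le t\qquad\text{on }[0,t_1]. \tag{4.5}$$

Otherwise $\alpha v(t_0)>t_0$ for some $t_0$. Let $t_2$ be the first $t>t_0$ with $\alpha v(t)=t$. Then $x_{t_2}$ is feasible for $P'$. If a nearby point $x$ were feasible for $P'$ with a smaller objective value, then $t=\alpha\bar f(x)$ would lie in $(t_0,t_2)$ and $G(x)+t\mu\in K$. By (4.3), this would give $\alpha v(t)\le t$, contrary to the choice of $t_2$. Thus $x_{t_2}$ is a local minimizer of $P'$ and equals $x(P')$. But $0$ is feasible for $P'$ and $\bar f(0)=0<\bar f(x_{t_2})$. This contradicts (4.3) and proves (4.5).

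Fix a small $\gamma>0$ and put $f_t(x)=\bar f(x)-\gamma\langle x,x_t\rangle/|x_t|$. By (4.5) and $t=o(|x_t|)$, we have $f_t(x_t)\le-\gamma|x_t|/2$ for small $t$. So the numbers $\alpha_t=-t/f_t(x_t)$ are positive and tend to zero, and the program

$$(f_t,\;G-\alpha_tf_t\mu)$$

belongs to $\mathcal W$. For this program, $0$ is stationary with multiplier $\mu/\alpha_t$, while $x_t$ is feasible and has a smaller objective value. This contradicts (4.3).

*Step 3: Condition (4.2) holds.* Let $\lambda\in\Lambda$ and $|d|=1$, and take sequences (4.1) with $w=Ad$. Put $e_k=w_k-\bar G(t_kd)/t_k$ and

$$G_k(x)=\bar G(x)+y_k+e_k\langle d,x\rangle,\qquad f_k(x)=\bar f(x)-\langle c+DG_k(0)^T\lambda_k,x\rangle-\gamma|x|^2.$$

For a fixed small $\gamma>0$, independent of the sequences, these programs eventually belong to $\mathcal W$. The point $0$ is stationary with multiplier $\lambda_k$, and $t_kd$ is feasible. By (4.3) and Taylor expansion of the Lagrange function,

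$$0\le f_k(t_kd)-f_k(0)=\tfrac12t_k^2\big(d^TH(\lambda)d-2\gamma+o(1)\big)-t_k\langle\lambda_k,w_k\rangle.$$

Hence the left-hand side of (4.2) is at least $2\gamma$.

(ii) ⇒ (i). We claim that there are a ball $V$ centered at $0$ and $\varepsilon>0$ such that, whenever $\|P-\bar P\|^V\le\varepsilon$,

$$f(x')>f(x)\qquad\text{for all }x\in\Sigma(P)\cap V\text{ and all feasible }x'\in V\setminus\{x\}. \tag{4.6}$$

Otherwise there are counterexamples $P_k,x_k,x_k'$ for $V=B(0,1/k)$ and $\varepsilon=1/k$. Put $t_k=|x_k'-x_k|$. Along a subsequence, $(x_k'-x_k)/t_k\to d$, and multipliers $\lambda_k$ at $x_k$ converge to some $\lambda\in\Lambda$. Then $y_k=G_k(x_k)$ and $w_k=(G_k(x_k')-y_k)/t_k$ satisfy (4.1) with $w=Ad$, and

$$0\ge f_k(x_k')-f_k(x_k)=\tfrac12t_k^2\big(d^TH(\lambda)d+o(1)\big)-t_k\langle\lambda_k,w_k\rangle.$$

This contradicts (4.2). By (4.6), $0$ is the only minimizer of $\bar P$ in $V$, and each nearby $P$ has at most one stationary point in $V$.

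For existence, let $P_k\to\bar P$, and let $(z_k,y_k)$ minimize $|G_k(z)-y|+|z|^2$ over $V\times K$. Then $(z_k,y_k)\to(0,0)$. If $G_k(z_k)\ne y_k$ and $k$ is large, the unit vector $\mu_k$ in the direction $G_k(z_k)-y_k$ satisfies

$$\mu_k\in\widehat N_K(y_k),\qquad DG_k(z_k)^T\mu_k=-2z_k.$$

By BCQ this happens only finitely often. So $z_k$ is eventually feasible, and the minimizers of $P_k$ in $V$ tend to $0$. They are eventually stationary by Remark 2.1. □

## 5 Strong Stability for M-stationary Points of Disjunctive Programs

From now on, $K$ is a finite union of convex polyhedra. Since strong stability is local, we replace $K$ by $T_K(0)$ and assume that $K$ is a cone.

Fix finitely many linear hyperplanes such that $K$ is a union of their *cells*, that is, of the relatively open cones on which the defining linear forms have prescribed signs. A cell $\rho\subset\operatorname{cl}\sigma$ with $\dim\rho=\dim\sigma-1$ is a *facet* of the cell $\sigma$. We write $\sigma^\rho$ for the other cell in $\operatorname{span}\sigma$ which has the facet $\rho$.

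On a cell $\sigma\subset K$, the cones $T_K(y)$ and $\widehat N_K(y)$ are constant. We denote them by $T_\sigma$ and $N_\sigma$. Near $y\in\sigma$, the set $K$ agrees with $y+T_\sigma$. Thus $\lambda\in N_\sigma$ means that $y$ is a local maximizer of $\langle\lambda,\cdot\rangle$ on $K$. It follows that

$$N_\sigma\subset\sigma^\perp,\qquad N_\rho\cap\sigma^\perp\subset N_\sigma\quad\text{for cells }\rho\subset\operatorname{cl}\sigma. \tag{5.1}$$

We call $\sigma$ *full* if $\sigma\subset K$ and $\operatorname{span}N_\sigma=\sigma^\perp$. If a facet $\rho$ of $\sigma\subset K$ is full, then $\sigma^\rho\not\subset K$, since otherwise $T_\rho$ would contain $\operatorname{span}\sigma$.

**Lemma 5.1** *(1) $\operatorname{gph}N_K$ is the union of the sets $\operatorname{cl}\sigma\times N_\sigma$ over the full cells $\sigma$.*

*(2) Let $\rho$ be full, and let $N'$ be a facet of $N_\rho$ with outer normal $g\in\rho^\perp$. The cell $\sigma$ which contains $y+sg$ for $y\in\rho$ and small $s>0$ is full, has the facet $\rho$, and satisfies $N'\subset N_\sigma$.*

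We call $\sigma$ in (2) the cell *attached to* $N'$.

*Proof* (1) The statement is clear if all cells in $K$ are admitted. Let $y\in\sigma\subset K$ and $\lambda\in N_\sigma$. For small $s>0$, the point $y$ is the unique nearest point of $K$ to $y+s\lambda$. Approximate $y+s\lambda$ by points $p$ outside the lower-dimensional cones $\sigma'+N_{\sigma'}$ of the cells $\sigma'\subset K$ which are not full. Nearest points $y_p\in K$ to $p$ then lie in full cells, and $(y_p,(p-y_p)/s)\to(y,\lambda)$.

(2) The half-space $\operatorname{span}\rho+\mathbb R_+g$ is the face $N_\rho^\circ\cap N'^\perp$ of $N_\rho^\circ=\operatorname{conv}T_\rho$. It therefore contains a vector of $T_\rho\setminus\operatorname{span}\rho$. As $T_\rho$ is invariant under translations by $\operatorname{span}\rho$, we get $g\in T_\rho$ and $\sigma\subset K$. For $\lambda\in N'$, the point $y+sg$ is a local maximizer of $\langle\lambda,\cdot\rangle$ on $K$. Hence $N'\subset N_\sigma\subset\sigma^\perp$. Comparing dimensions finishes the proof. □

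Theorem 4.1 now takes an algebraic form.

**Corollary 5.1** *For a disjunctive program, (4.2) is equivalent to the following condition.*

**(SO)** *For all cells $\sigma,\sigma'\subset K$, all $\lambda\in N_\sigma\cap\Lambda$ and all $d\ne0$ with $Ad\in\operatorname{cl}\sigma'-\operatorname{cl}\sigma$ and $\langle c,d\rangle\le0$, we have*

$$d^TH(\lambda)d>0, \tag{5.2}$$

$$\lambda\in(\sigma')^\circ,\qquad Ad\in N_\sigma^\circ, \tag{5.3}$$

$$\langle\eta,u\rangle\le0\qquad\text{for all }\eta\in N_\sigma\cap(Ad)^\perp,\ u\in\operatorname{cl}\sigma'\cap\lambda^\perp. \tag{5.4}$$

*Proof* Write $X=\operatorname{cl}\sigma'-\operatorname{cl}\sigma$ and $w=Ad$, so that $\langle\lambda,w\rangle=-\langle c,d\rangle$. If $\langle c,d\rangle>0$, then $\omega(\lambda,w)=+\infty$. So let $\langle c,d\rangle\le0$.

Every sequence (4.1) has a subsequence with $(\lambda_k,w_k)\in N_\sigma\times X$ for fixed cells $\sigma,\sigma'$. Conversely, every sequence in $N_\sigma\times X$ converging to $(\lambda,w)$ occurs in (4.1), with $t_k$ as small as we wish. A pair of cells with $(\lambda,w)\in N_\sigma\times X$ thus contributes $0$ to the infimum defining $\omega$ if the scalar product is nonpositive on $N_\sigma\times X$ near $(\lambda,w)$. Otherwise it contributes $-\infty$.

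It remains to identify this nonpositivity with (5.3) and (5.4). Both force $\langle\lambda,w\rangle=0$. To derive (5.3) and (5.4), test with $(\lambda+s\eta,w+su)$ for small $s>0$.

Conversely, assume (5.3) and (5.4), and let $(\lambda+\eta,w+u)\in N_\sigma\times X$ with $\eta,u$ small. By (5.3), both terms of $\beta=\langle\eta,w\rangle+\langle\lambda,u\rangle$ are nonpositive. Hoffman's error bound yields

$$\eta_0\in(N_\sigma+\mathbb R\lambda)\cap w^\perp,\qquad u_0\in(X+\mathbb Rw)\cap\lambda^\perp$$

within distance $O(|\beta|)$ of $\eta$ and $u$. By (5.4) and $N_\sigma\subset\sigma^\perp$, we have $\langle\eta_0,u_0\rangle\le0$. Hence $\langle\lambda+\eta,w+u\rangle\le\beta+o(|\beta|)\le0$. □

To treat points which are not minimizers, let $\mathcal R$ be the family of full cells $\sigma$ with $N_\sigma\cap\Lambda\ne\emptyset$, and put

$$K^*=\bigcup_{\sigma\in\mathcal R}\operatorname{cl}\sigma=\{y\in K:N_K(y)\cap\Lambda\ne\emptyset\}.$$

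The *reduced program* $P^*$ arises from $P$ when $K$ is replaced by $K^*$. It takes over the role of the relaxed program in [6]. Objects formed with $K^*$ carry a star. Under BCQ, Remark 2.1 and Lemma 5.1(1) show that for $P$ near $\bar P$, each stationary point $x$ near $0$ with multiplier $\lambda$ satisfies

$$(G(x),\lambda)\in\operatorname{cl}\sigma\times N_\sigma\qquad\text{for some }\sigma\in\mathcal R. \tag{5.5}$$

In [6, Example 4.2], a stationary point disappears under perturbation. The following *continuation condition* addresses this effect.

**(CC)** *If $\sigma\in\mathcal R$ and $\rho$ is a facet of $\sigma$ with $\dim\rho\ge m-n$, then $\rho\in\mathcal R$ or $\sigma^\rho\in\mathcal R$.*

The next four lemmas give necessary conditions for strong stability. The first is of the type studied in [7, 8].

**Lemma 5.2** *If $0$ is strongly stable, then BCQ holds at $0$.*

*Proof* Otherwise $A^T\bar\mu=0$ for a unit vector $\bar\mu\in N_\sigma$, where $\sigma$ is full. Take a small $y\in\sigma$ and a unit vector $\mu\in\operatorname{ri}N_\sigma$ near $\bar\mu$. Define $G$ by (4.4) and put $A'=DG(0)$. By Lemma 3.1, $0$ is stationary for $(f,G)$ for every $f$ near $\bar f$. Since $N_K(y)\subset\sigma^\perp$, this gives $A'^T\sigma^\perp=\mathbb R^n$. Thus $A'd\in\operatorname{span}\sigma$ only for $d=0$.

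The points $x_t=x(\bar f,G+t\mu)$ tend to $0$ as $t\downarrow0$, and $G(x_t)+t\mu-y\in T_\sigma$. Taking the scalar product with $\mu$ gives $0<t=O(|x_t|^2)$. A cluster point $d$ of $x_t/|x_t|$ therefore satisfies $A'd\in T_\sigma\cap\mu^\perp=\operatorname{span}\sigma$, a contradiction. □

Put $Z_\sigma=A^{-1}(\operatorname{span}\sigma)$, so that $Z_\sigma^\perp=A^T\sigma^\perp$. We call $\sigma$ *transversal* if $A^T$ is injective on $\sigma^\perp$.

**Lemma 5.3** *Let $0$ be strongly stable and $\rho\in\mathcal R$.*

*(1) The form $H(\lambda)|Z_\rho$ is nonsingular for every $\lambda\in N_\rho\cap\Lambda$. Its number of negative eigenvalues, denoted by $\operatorname{ind}\rho$, does not depend on $\lambda$.*

*(2) If $\sigma$ is attached to a facet $N'$ of $N_\rho$ which meets $\Lambda$, then $\sigma\in\mathcal R$ and $\operatorname{ind}\sigma=\operatorname{ind}\rho$.*

*(3) If $\operatorname{ind}\rho>0$, then $\rho$ is transversal.*

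*Proof* In each part we apply Lemma 3.2 with points $y_k\in\rho$ tending to $0$. The numbers $t_k$ are chosen last and sufficiently small.

(1) If the form is singular, then $H(\lambda)d+A^T\eta=0$ for a unit vector $d\in Z_\rho$ and some $\eta\in\rho^\perp$. Take $\lambda_k\in\operatorname{ri}N_\rho$ tending to $\lambda$, and put $y_k'=y_k+t_kAd$ and $\lambda_k'=\lambda_k+t_k\eta$. Case (a) gives a contradiction. The second assertion follows because $N_\rho\cap\Lambda$ is convex.

(2) Let $\lambda\in N'\cap\Lambda$ and $H=H(\lambda)$, and let $g$ be the outer normal of $N'$. By Lemma 5.1(2), $\sigma\in\mathcal R$. We may assume $Z_\sigma\ne Z_\rho$. Then $Z_\sigma=Z_\rho\oplus\mathbb Rd$ for a unit vector $d$ with $Hd\perp Z_\rho$ and $\langle g,Ad\rangle>0$. It suffices to exclude $d^THd<0$.

Write $Hd+A^T\eta=0$ with $\eta\in\rho^\perp$. If $d^THd<0$, then $\langle\eta,g\rangle>0$. Take $\lambda_k'\in\operatorname{ri}N'$ tending to $\lambda$, and put

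$$\lambda_k=\lambda_k'-t_k\eta\in N_\rho,\qquad y_k'=y_k+t_kAd\in\sigma.$$

Case (a) again gives a contradiction.

(3) Suppose that $0\ne\mu\in\rho^\perp\cap\ker A^T$. By Lemma 5.2, $\Lambda$ is bounded. Moving a multiplier in $N_\rho$ in the direction $\mu$, we reach a multiplier $\lambda$ on a facet $N'$ whose outer normal satisfies $\langle g,\mu\rangle>0$. Choose a unit vector $d\in Z_\rho$ with $q=-d^TH(\lambda)d>0$.

Take $\lambda_k'\in\operatorname{ri}N'$ tending to $\lambda$, and $r_k\downarrow0$ with $\lambda_k=\lambda_k'-r_k\mu\in N_\rho$. For sufficiently small $t_k=o(r_k)$, the point

$$y_k'=y_k+t_kAd+\frac{q\,t_k^2}{r_k\langle g,\mu\rangle}\,g$$

lies in the cell attached to $N'$. Now case (b) gives a contradiction. □

**Lemma 5.4** *Let $0$ be strongly stable, $\sigma\in\mathcal R$ and $\bar\lambda\in N_\sigma\cap\Lambda$. Let $\rho$ be a facet of $\sigma$ with $\dim\rho\ge m-n$. Then one of the following holds.*

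- *$\sigma^\rho$ is full, and $N_\sigma$ agrees with $N_{\sigma^\rho}$ near $\bar\lambda$.*
- *$\rho$ is full, and $N_\sigma$ agrees with $N_\rho\cap\sigma^\perp$ near $\bar\lambda$.*

*In particular, (CC) holds.*

*Proof* At most one of $\rho$ and $\sigma^\rho$ is full. We show that one of them is, and that its normal cone contains every $\lambda\in N_\sigma$ near $\bar\lambda$. The reverse inclusion then follows from (5.1) or by exchanging $\sigma$ and $\sigma^\rho$. By density, we may assume that $\lambda$ is not orthogonal to any cell outside $\operatorname{span}\sigma$.

Suppose that the assertion fails for such a $\lambda$, and take a small $y\in\rho$. By Lemma 5.1(1), $\operatorname{gph}N_K$ agrees with $\operatorname{cl}\sigma\times N_\sigma$ near $(y,\lambda)$. Since $\dim\rho^\perp\le n$, a small affine change of $\bar G$ and a small quadratic change of $\bar f$ produce $(f,G)\in\mathcal W$ such that

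- $G(0)=y$ and $DG(0)^T$ is injective on $\rho^\perp$,
- $\nabla_xL(0,\lambda)=0$, and $\nabla_{xx}^2L(0,\lambda)$ is nonsingular on $DG(0)^{-1}(\operatorname{span}\sigma)$.

Let $u\in\sigma^\rho$, and let $x_s=x(f,G+su)$ have the multiplier $\lambda_s$. As $s\downarrow0$, we have $x_s\to0$. All normals to $K$ near $y$ lie in $\rho^\perp$, so $\lambda_s\to\lambda$. Hence

$$(G(x_s)+su,\lambda_s)\in\operatorname{cl}\sigma\times N_\sigma.$$

Both $(x_s,\lambda_s)$ and $(0,\lambda)$ now solve the Lagrange equations for the equality constraint $G(x)+su\in\operatorname{span}\sigma$. By the implicit function theorem they coincide. This is impossible, because $y+su\notin\operatorname{cl}\sigma$. □

**Lemma 5.5** *If $0$ is strongly stable for $\bar P$, then BCQ holds at $0$ for $\bar P^*$.*

*Proof* Otherwise $A^T\mu=0$ for a unit vector $\mu\in N^*_\rho$ and a cell $\rho\subset K^*$. For a fixed small $y\in\rho$, the point $0$ is stationary for $(\bar f,\bar G+y)$. Thus $x_t=x(\bar f,\bar G+y+t\mu)\to0$. By (5.5), there are $\sigma\in\mathcal R$ and a sequence $t\downarrow0$ along which $\bar G(x_t)+y+t\mu\in\operatorname{cl}\sigma$, with multipliers $\lambda_t\in N_\sigma$ converging to some $\lambda\in\Lambda$. In particular, $y\in\operatorname{cl}\sigma$.

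Since $\mu\in N_\rho^*$, we get $0<t=O(|x_t|^2)$. Therefore a cluster point $d$ of $x_t/|x_t|$ lies in $Z_\sigma$. For $\xi\in Z_\sigma$,

$$\langle\nabla_x\bar L(x_t,\lambda_t),\xi\rangle=0,\qquad \langle\nabla_x\bar L(0,\lambda_t),\xi\rangle=\langle\lambda_t-\lambda,A\xi\rangle=0.$$

Subtracting, dividing by $|x_t|$ and passing to the limit gives $\xi^TH(\lambda)d=0$. This contradicts Lemma 5.3(1). □

We can now compare a program with its reduction.

**Lemma 5.6** *Assume (CC), and let BCQ hold at $0$ for both $\bar P$ and $\bar P^*$. Then there is a ball $V$ centered at $0$ such that $\Sigma(P)\cap V=\Sigma(P^*)\cap V$ whenever $\|P-\bar P\|^V$ is sufficiently small.*

*Proof* The inclusion "$\subset$" follows from (5.5), since $N_\sigma\subset N_\sigma^*$ for $\sigma\in\mathcal R$.

Let $x\in\Sigma(P^*)\cap V$. Choose a full cell $\rho$ of $K^*$, of maximal dimension, such that $G(x)\in\operatorname{cl}\rho$ and $N_\rho^*$ contains a multiplier $\lambda$ at $x$. Suppose that $\dim\rho<m-n$. Then $\rho^\perp$ contains a vector $\mu\ne0$ with $DG(x)^T\mu=0$. As $DG(x)$ is close to $A$, BCQ for $\bar P^*$ gives $\mu\notin N_\rho^*$. The ray $\lambda+\mathbb R_+\mu$ therefore meets a facet of $N_\rho^*$, and Lemma 5.1(2) contradicts maximality. Hence $\dim\rho\ge m-n$.

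Choose $\sigma\in\mathcal R$ of minimal dimension with $\rho\subset\operatorname{cl}\sigma$. Consider the cells which are open in $\operatorname{span}\sigma$ and have $\rho$ in their closure. They are connected through facets with $\rho$ in their closure. By minimality, none of these facets belongs to $\mathcal R$. By (CC), all the cells under consideration belong to $\mathcal R$. Thus $\operatorname{span}\sigma\subset T_\rho^*$, so $\lambda\perp\sigma$. By (5.1), $\lambda\in N_\sigma^*$.

It remains to show that $\lambda\in N_\sigma$. Let $\widetilde N\subset\sigma^\perp$ be the cone defined by those facet inequalities of $N_\sigma$ whose facets meet $\Lambda$. The cells attached to these facets belong to $\mathcal R$, so $N_\sigma^*\subset\widetilde N$. The omitted inequalities are strict on the nonempty compact convex set $N_\sigma\cap\Lambda$. Hence $\widetilde N$ and $N_\sigma$ agree near this set, and convexity gives

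$$\{\eta\in\widetilde N:c+A^T\eta=0\}=N_\sigma\cap\Lambda.$$

In particular, $\widetilde N\cap\ker A^T=\{0\}$. For small $V$ and $P$ near $\bar P$, the multiplier $\lambda\in\widetilde N$ is therefore close to $N_\sigma\cap\Lambda$, and so lies in $N_\sigma$. As there are finitely many cells, these neighborhoods can be chosen uniformly. Since $G(x)\in\operatorname{cl}\sigma$, we obtain $x\in\Sigma(P)$. □

The next theorem shows that a single direction of negative curvature forces convexity. Its proof uses a signed decomposition into convex cones, in the spirit of the Brianchon–Gram relation, and an argument resembling Motzkin's theorem on unique nearest points.

**Theorem 5.1** *Let $0$ be strongly stable for a disjunctive program, and let $\operatorname{ind}\sigma_0>0$ for some $\sigma_0\in\mathcal R$. Then $\Lambda=\{\bar\lambda\}$, the cone $K^*$ is convex, and $(K^*,\bar\lambda)$ is regular.*

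*Proof* Fix $\bar\lambda\in N_{\sigma_0}\cap\Lambda$ and put

$$\mathcal S=\{\sigma\in\mathcal R:\bar\lambda\in N_\sigma,\ \operatorname{ind}\sigma=\operatorname{ind}\sigma_0\}.$$

For $\sigma\in\mathcal S$, let $\theta_\sigma=N_\sigma+\mathbb R\bar\lambda$ be the tangent cone of $N_\sigma$ at $\bar\lambda$. Define

$$\Gamma=\bigcup_{\sigma\in\mathcal S}\operatorname{cl}\sigma\times\theta_\sigma,\qquad \Theta=\{\theta_\sigma:\sigma\in\mathcal S\}.$$

*Step 1: Matching of facets.* Each $\sigma\in\mathcal S$ is transversal and has $Z_\sigma\ne\{0\}$. Hence $\dim\sigma>m-n$, and Lemma 5.4 applies to all its facets. Together with Lemma 5.3(2), it gives:

- (S1) If $\rho$ is a facet of $\sigma\in\mathcal S$, then either $\sigma^\rho\in\mathcal S$ and $\theta_{\sigma^\rho}=\theta_\sigma$, or $\rho\in\mathcal S$ and $\theta_\sigma$ is a facet of $\theta_\rho$.
- (S2) If $\rho\in\mathcal S$ and $\theta$ is a facet of $\theta_\rho$, then $\theta=\theta_\sigma$ for some $\sigma\in\mathcal S$ with facet $\rho$. Moreover, $\sigma\subset\theta_\rho^\circ$ and $\sigma^\rho\notin\mathcal S$.

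Indeed, in the second case of (S1), $\sigma$ is attached to the facet $N_\rho\cap\sigma^\perp$ of $N_\rho$. For (S2), take the cell attached to the facet of $N_\rho$ whose tangent cone at $\bar\lambda$ is $\theta$, and apply (S1) to it.

By (S2), $\Theta$ contains all faces of its members. For $\vartheta\in\Theta$, every face of $\vartheta^\circ$ thus has the same span as a cell of $\mathcal S$. By Lemma 5.3, $(\vartheta^\circ,\bar\lambda)$ is regular.

*Step 2: A signed decomposition.* A *weight* $\nu$ assigns an integer $\nu(\theta,\sigma)$ to each $\theta\in\Theta$ and each cell $\sigma$ which is open in $\theta^\perp$. Call $\nu$ *balanced* if the following holds for each $\theta\in\Theta$ and each cell $\rho$ of codimension one in $\theta^\perp$, with adjacent cells $\sigma^\pm\subset\theta^\perp$:

$$\nu(\theta,\sigma^+)-\nu(\theta,\sigma^-)=\sum_{\theta'}\pm\,\nu(\theta',\rho). \tag{5.6}$$

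The sum runs over all $\theta'\in\Theta$ which have $\theta$ as a facet and satisfy $\theta'^\perp=\operatorname{span}\rho$. Exactly one of $\sigma^\pm$ lies in $\theta'^\circ$, and its superscript gives the sign.

Let $\nu_{\mathcal S}(\theta,\sigma)$ be $1$ if $\sigma\in\mathcal S$ and $\theta=\theta_\sigma$, and $0$ otherwise. This weight is balanced. If $\rho\in\mathcal S$ and $\theta$ is a facet of $\theta_\rho$, then (5.6) follows from (S2). In all other cases its right-hand side vanishes, and so does its left-hand side by (S1).

For $\vartheta\in\Theta$, let $\nu_\vartheta(\theta,\sigma)$ be $1$ if $\theta$ is a face of $\vartheta$ and $\sigma\subset\vartheta^\circ$, and $0$ otherwise. For a face $\theta$ of $\vartheta$, the facets of $\vartheta^\circ\cap\theta^\perp$ are the cones $\vartheta^\circ\cap\theta'^\perp$, where $\theta'$ is a face of $\vartheta$ with facet $\theta$. Their spans are unions of cells. Hence $\nu_\vartheta$ is balanced, and the sets $\operatorname{cl}\sigma\times\theta$ of weight one subdivide $\operatorname{gph}N_{\vartheta^\circ}$.

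Given a balanced weight $\nu\ne0$, choose $\vartheta$ of maximal dimension with $\nu(\vartheta,\cdot)\ne0$. By (5.6), $\nu(\vartheta,\cdot)$ is constant. Subtracting this constant times $\nu_\vartheta$ removes it, and otherwise affects only cones of smaller dimension. Repeating this, we obtain integers $a_\vartheta$ with

$$\nu_{\mathcal S}=\sum_{\vartheta\in\Theta}a_\vartheta\,\nu_\vartheta. \tag{5.7}$$

*Step 3: Counting preimages.* Let $z$ avoid the boundaries of the finitely many full-dimensional cones $\Phi(\mathbb R^n\times\operatorname{cl}\sigma\times\theta)$. The weighted number of these cones containing $z$ is linear in the weight. By Proposition 3.1(1), it equals $1$ for each $\nu_\vartheta$. By (5.7), $z$ has exactly

$$\kappa=\sum_\vartheta a_\vartheta$$

preimages in $\mathbb R^n\times\Gamma$. Since $\mathcal S\ne\emptyset$, we have $\kappa\ge1$.

Suppose that $(\xi,u,\eta)$ and $(\xi',u',\eta')$ are two preimages. Then $u$ and $u'$ lie in different cells, so $\xi\ne\xi'$. After scaling, $d=\xi'-\xi$ is a unit vector. Lemma 3.2(a), applied to $(t_ku,\bar\lambda+t_k\eta)$ and $(t_ku',\bar\lambda+t_k\eta')$, contradicts strong stability. Hence $\kappa=1$.

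By Moreau's decomposition, $\Psi(u,\eta)=u+\eta$ maps each $\operatorname{gph}N_{\vartheta^\circ}$ bijectively onto $\mathbb R^m$. The same count therefore applies to $\Psi$. It shows that the cones $\operatorname{cl}\sigma+\theta_\sigma$, $\sigma\in\mathcal S$, cover $\mathbb R^m$ and have disjoint interiors.

*Step 4: Convexity.* Take $(u,\eta),(u',\eta')\in\Gamma$ whose images $p,p'$ under $\Psi$ are interior points of these cones, and such that the segment $[p,p']$ avoids all their faces of codimension two. Such pairs are dense in $\Gamma\times\Gamma$.

By (S1) and (S2), each facet of a piece $\operatorname{cl}\sigma\times\theta_\sigma$ is also a facet of another piece. By Step 3, the images of the two pieces lie on opposite sides of the image of this facet. The segment therefore lifts to a continuous path in $\Gamma$. On each piece, the first component of the lift is given by the orthogonal projection onto $\operatorname{span}\sigma$. Thus $u'-u=Q(p'-p)$ for a convex combination $Q$ of orthogonal projections, and

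$$\langle u'-u,\eta'-\eta\rangle=(p'-p)^TQ(I-Q)(p'-p)\ge0.$$

By density, the left-hand side is nonnegative for any two points of $\Gamma$.

Apply this to $(u,0)$ and $(0,\eta')$. It follows that every $\theta_\sigma$ is polar to the convex hull $C$ of $\bigcup_{\sigma\in\mathcal S}\operatorname{cl}\sigma$. Hence $\Gamma\subset\operatorname{gph}N_C$. Since $\Psi(\Gamma)=\mathbb R^m$ and $\Psi$ is injective on $\operatorname{gph}N_C$, we conclude that

$$\Gamma=\operatorname{gph}N_C,\qquad C=\bigcup_{\sigma\in\mathcal S}\operatorname{cl}\sigma\subset K^*.$$

Comparing the $m$-dimensional pieces of the two graphs shows that each face of $C$ has the same span as a cell of $\mathcal S$. So $(C,\bar\lambda)$ is regular.

*Step 5: There are no further cells or multipliers.* Let $\sigma\in\mathcal R$ and $\lambda\in N_\sigma\cap\Lambda$, and let $y\in\sigma$ be small. Then $x(\bar f,\bar G+y)=0$. By Proposition 3.1(2), the same data with $C$ in place of $K$ have a stationary point $x$ near $0$ with a multiplier near $\bar\lambda$. Near $(0,\bar\lambda)$, the set $\operatorname{gph}N_C=\Gamma$ is contained in $\operatorname{gph}N_K$. Hence $x=0$ and $y\in C$. This proves $K^*=C$.

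Finally, $y+\operatorname{lin}C\subset K$ gives $\lambda\perp\operatorname{lin}C$. Since $A^T$ is injective on $(\operatorname{lin}C)^\perp$, we get $\lambda=\bar\lambda$. □

We arrive at the characterization.

**Theorem 5.2** *Let $0$ be an M-stationary point of a disjunctive program $\bar P$. The following are equivalent.*

*(i) The point $0$ is strongly stable.*

*(ii) BCQ holds at $0$, (CC) holds, and at least one of the following conditions is satisfied.*

- *(A) $\Lambda=\{\bar\lambda\}$, the cone $K^*$ is convex, $A\mathbb R^n+\operatorname{lin}K^*=\mathbb R^m$, and*
$$\operatorname{sign}\det\big(H(\bar\lambda)|A^{-1}(\operatorname{span}F)\big)$$
*is nonzero and the same for all faces $F$ of $K^*$.*
- *(B) The reduced program $\bar P^*$ satisfies BCQ and (SO) at $0$.*

*Under these conditions, every $P$ near $\bar P$ has the same stationary point near $0$ as $P^*$. In case (B), $0$ is a strict local minimizer of $\bar P^*$.*

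*Proof* (i) ⇒ (ii). Lemmas 5.2 and 5.4 give BCQ and (CC). By Lemmas 5.5 and 5.6, $0$ is strongly stable for $\bar P^*$. If some cell of $\mathcal R$ has positive index, then Theorem 5.1 gives (A).

Otherwise, fix $\lambda_\sigma\in N_\sigma\cap\Lambda$ for each $\sigma\in\mathcal R$. By Lemma 5.3(1), $H(\lambda_\sigma)|Z_\sigma$ is positive definite. If $x\ne0$ is small and $\bar G(x)\in\operatorname{cl}\sigma$, then $\operatorname{dist}(x,Z_\sigma)=o(|x|)$, and therefore

$$\bar f(x)=\bar L(x,\lambda_\sigma)=\tfrac12x^TH(\lambda_\sigma)x+o(|x|^2)>0.$$

Thus $0$ is a local minimizer of $\bar P^*$. Theorem 4.1 and Corollary 5.1 give (B).

(ii) ⇒ (i). In case (A), $\bar\lambda$ is orthogonal to every cell of $\mathcal R$. So $(K^*,\bar\lambda)$ is regular, and Proposition 3.1 applies. In case (B), Theorem 4.1 and Corollary 5.1 apply to $\bar P^*$. In both cases, $0$ is strongly stable for $\bar P^*$ and BCQ holds for $\bar P^*$. Lemma 5.6 now gives (i).

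The final assertions follow from Lemma 5.6 and (4.6). □

Two examples show what changes without linear independence. In both, the cells are those of the coordinate hyperplanes, and $K_0=\{y\in\mathbb R^2:\min\{y_1,y_2\}=0\}$. The cone $N_{K_0}(0)$ is the union of $\mathbb R_-^2$ and the two coordinate axes.

**Example 5.1** Let $n=1$, $\bar f(x)=-x$, $\bar G(x)=(x,x)$ and $K=K_0$. Then BCQ holds, $\Lambda=\{(1,0),(0,1)\}$, the family $\mathcal R$ consists of the two open half-axes in $K$, and $K^*=K$. Condition (CC) is vacuous because $m-n=1$. Condition (SO) is vacuous because $Ad\notin K-K$ for $d\ne0$.

Hence $0$ is strongly stable, although no multiplier lies in $\widehat N_K(0)$. So the conclusion of [6] that strongly stable M-stationary points are S-stationary fails without MPCC-LICQ. The example also shows that the dimension bound in (CC) cannot be dropped.

**Example 5.2** Let $n=3$ and

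$$\bar f(x)=x_1^2+x_2+x_3,\qquad \bar G(x)=(x_2,x_2,x_1,x_3),\qquad K=\mathbb R_+^2\times\{(y_3,y_4):y_3y_4=0\}.$$

Then

$$\Lambda=\{(-s,s-1,0,-1):0\le s\le1\},\qquad K^*=K_0\times\mathbb R\times\{0\}.$$

BCQ holds for $\bar P$ and $\bar P^*$, and $\Lambda^*=\Lambda$. The family $\mathcal R$ consists of the cells of $K^*$ with $y_3\ne0$, so (CC) holds.

The inclusion $Ad\in K^*-K^*$ forces $d=(d_1,0,0)$, which gives (5.2). Condition (5.3) holds because $\Lambda\subset(K^*)^\circ$ and every normal to $K^*$ has third component zero. For (5.4) only the first two components matter. If they vanish on $\sigma$, then $N^*_\sigma\subset(K^*)^\circ$. If, say, $y_1>0$ on $\sigma$, then $\eta_1=0$, and $\lambda_2=-1$ forces $u_2=0$.

Thus (B) holds and $0$ is strongly stable. Its multiplier is not unique, and yet it is not a local minimizer of $\bar P$, since $(0,0,-t)$ is feasible for all $t>0$. This cannot happen in a standard nonlinear program.

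## 6 Final Remarks

**Remark 6.1** For MPCC under MPCC-LICQ, Theorem 5.2 reduces to [6, Theorem 4.3]. Use the coordinate hyperplanes of the active constraints, so that (CC) applies to every facet. In the sign convention of [6], (CC) then excludes exactly the biactive pairs with one negative and one vanishing multiplier. If both multipliers of a biactive pair vanish, then $K^*$ is not convex and (5.3) fails. These are the situations of Examples 4.2 and 4.1 in [6]. In the remaining case, $K^*$ is convex, (B) implies (A), and (A) is the determinant condition of [6].

**Remark 6.2** The conditions of Theorem 4.1(ii) and Theorem 5.2(ii) involve only $K$ and the derivatives of the data up to order two at the given point. For disjunctive programs they are finite in number. Under BCQ, it suffices to check (SO) at the vertices $\lambda$ of the polytopes $N_\sigma\cap\Lambda$. Then (5.2) is strict copositivity on a polyhedral cone of directions $d$, while (5.3) and (5.4) need to be checked only for generators of that cone. We make no claim about the efficiency of this test.

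**Remark 6.3** For a nonpolyhedral set, such as a rank or conic complementarity constraint, Theorem 4.1 reduces the strong stability of minimizers to the computation of $\omega$. M-stationary points which are not local minimizers are characterized here only for finite unions of convex polyhedra.

## References

1. Benko, M., Rockafellar, R.T.: Primal–dual stability in local optimality. J. Optim. Theory Appl. **203** (2024)
2. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
3. Červinka, M., Outrata, J.V., Pištěk, M.: On stability of M-stationary points in MPCCs. Set-Valued Var. Anal. **22**, 575–595 (2014)
4. Dontchev, A.L., Rockafellar, R.T.: Characterizations of strong regularity for variational inequalities over polyhedral convex sets. SIAM J. Optim. **6**, 1087–1105 (1996)
5. Drusvyatskiy, D., Lewis, A.S.: Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential. SIAM J. Optim. **23**, 256–267 (2013)
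6. Günzel, H., Hernández Escobar, D., Rückmann, J.-J.: MPCC: strong stability of M-stationary points. Set-Valued Var. Anal. **29** (2021)
7. Günzel, H., Hernández Escobar, D., Rückmann, J.-J.: Strongly stable stationary points for a class of generalized equations. SIAM J. Optim. **33** (2023)
8. Günzel, H., Jongen, H.Th.: Strong stability implies Mangasarian–Fromovitz constraint qualification. Optimization **55**, 605–610 (2006)
9. Hernández Escobar, D., Rückmann, J.-J.: Strongly stable C-stationary points for mathematical programs with complementarity constraints. Math. Program. **189**, 339–377 (2021)
10. Jongen, H.Th., Shikhman, V., Steffensen, S.: Characterization of strong stability for C-stationary points in MPCC. Math. Program. **132**, 295–308 (2012)
11. Klatte, D., Kummer, B.: Strong stability in nonlinear programming revisited. J. Austral. Math. Soc. Ser. B **40**, 336–352 (1999)
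12. Kojima, M.: Strongly stable stationary solutions in nonlinear programs. In: Robinson, S.M. (ed.) Analysis and Computation of Fixed Points, pp. 93–138. Academic Press, New York (1980)
13. Lämmel, S., Shikhman, V.: Cardinality-constrained optimization problems in general position and beyond. arXiv:2106.08083 (2021)
14. Ma, J., Sun, D.: The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194 (2025)
15. Mehlitz, P.: On the linear independence constraint qualification in disjunctive programming. arXiv:1902.01614 (2019)
16. Robinson, S.M.: Strongly regular generalized equations. Math. Oper. Res. **5**, 43–62 (1980)
17. Robinson, S.M.: Normal maps induced by linear transformations. Math. Oper. Res. **17**, 691–714 (1992)
18. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
19. Shikhman, V.: Topological approach to mathematical programs with switching constraints. arXiv:2012.02438 (2020)
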